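\documentclass[1p,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{them}{Theorem}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\ext}{\operatorname{ext}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Normal property, circuits and uniform linear regularity for infinite systems in Banach spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the infinite systems of linear inequalities in a Banach space for which Hoffman's theorem is true, that is, which are linearly regular with one constant for all consistent right-hand sides. For a bounded set of coefficient functionals with weak$^*$-closure $K$, this happens exactly when the weights in the minimal positive relations of $K$ are bounded away from zero and every finitely consistent continuous system on $K$ is consistent. For two-sided systems we obtain a representation of the space and the exact constant, and we prove that the bidual is injective. For such systems on $K$, the normal property alone, with no uniformity, already forces an $\mathcal L_\infty$-space. Finally, we show that a Banach space whose set-valued Chebyshev center map is $\lambda$-Lipschitz has a $\lambda$-injective bidual.
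\end{abstract}

\begin{keyword}
normal property\sep linear regularity\sep Hoffman constant\sep $\mathcal L_\infty$-space\sep Chebyshev center

\MSC{90C34, 41A65, 46B20, 52A05}
\end{keyword}

\end{frontmatter}

\section{Introduction}

The normal property and linear regularity both say that a point close to each of several convex sets is close to their intersection. Their model is Hoffman's theorem \cite{Ho}: finitely many half-spaces with a common point are linearly regular, with a constant that depends only on their normals. This paper finds the infinite sets of normals for which Hoffman's theorem remains true, and shows that their existence severely restricts the Banach space.

The normal property goes back to Jameson's work on pairs of cones \cite{Ja}. Linear regularity was used by Bauschke and Borwein \cite{BB} to prove linear convergence of projection algorithms. Bakan, Deutsch and Li \cite{BDL} related both notions to the conical hull intersection property (CHIP) for finitely many sets in a Hilbert space. For infinite systems in Banach spaces, Li, Ng and Pong \cite{LNP} characterized linear regularity by normal cones. Wei and He \cite{WH} then identified it with the uniform normal property and, for a lower semicontinuous system on a compact metric index set, with CHIP together with a uniform property $(G)$. These results translate one regularity condition into another. They leave open which infinite systems satisfy the conditions automatically, as finite linear systems do.

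Ioffe \cite{Io} extended Hoffman's theorem to finitely many inequalities and an operator equation in a Banach space, and Burke and Tseng \cite{BT} treated it by duality. For semi-infinite systems in $\mathbb R^n$, Camacho, C\'anovas and Parra \cite{CCP} found a formula for the constant, which may be infinite. Wei, Th\'era and Yao \cite{WTY} studied its stability in Banach spaces. For a finite matrix the constant is governed by the circuits \cite{ENV} and by weighted least squares \cite{PVZ}. For infinite systems, circuits alone do not decide the matter: every finite subsystem may have constant $1$ while the whole system has no finite constant (Remark 4.1(c)).

A related question in approximation theory concerns the stability of Chebyshev centers (see \cite{AT}). Uniform continuity of the center map is tied to an intersection property of balls called quasi-uniform convexity \cite{AMS}. The map is Lipschitz in finite-dimensional polyhedral spaces \cite{Ts}, and on the compact subsets of $L_1$-preduals \cite{Th}. Druzhinin \cite{Dr} proved that in finite dimension it has a Lipschitz selection only if the space is polyhedral.

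Our first main result (Theorem 4.1) characterizes Hoffman's theorem for an arbitrary bounded set of functionals on an arbitrary Banach space. There are two conditions on its weak$^*$-closure $K$: an algebraic bound on the circuits of $K$, and the qualitative requirement that finite consistency imply consistency. In particular, an error bound with constant $\gamma$ yields a Helly theorem with Helly number at most $\gamma+1$, without any reflexivity. For two-sided systems whose functionals separate points we prove more.
\begin{itemize}
\item The space consists exactly of the continuous functions on $K$ that respect its finite linear relations, and the circuits give the best constant for the supremum norm (Theorem 4.2).
\item If every consistent system on $K$ merely has the normal property, each with its own constant, then Hoffman's theorem holds on a subspace of finite codimension (Theorem 3.2). Passing to a subspace cannot be avoided.
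\item Under either hypothesis the space is an $\mathcal L_\infty$-space (Theorem 5.1).
\end{itemize}
Systems of homothetic convex bodies reduce to the linear case (Proposition 5.1). We also show that the Chebyshev center map is Lipschitz if and only if bounded systems of balls are uniformly linearly regular, and that this again forces an $\mathcal L_\infty$-space (Theorem 5.2).

Several classical ideas enter the proofs. The representation is modeled on Kakutani's description of sublattices of $C(K)$ by two-point relations \cite{Ka}. Extreme annihilating measures are used as by de Branges \cite{dB} and Douglas \cite{Do}. The uniform boundedness of weighted least-squares projections for a finite matrix is due to Dikin, Stewart and Todd, among others (see \cite{PVZ}). Lindenstrauss \cite{Li} obtained linear projections from single-valued Lipschitz retractions; in Theorem 5.2 no selection is assumed.

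Section 2 fixes notation and gives three elementary lemmas. Section 3 introduces circuits and derives the consequences of the normal property. Section 4 contains the characterization and the representation. Section 5 treats injectivity, convex bodies and Chebyshev centers.

\section{Preliminaries}

Throughout, $X\neq\{0\}$ is a real Banach space with closed unit ball $B_X$, and $B[a,r]:=a+rB_X$. We regard $x\in X$ as a weak$^*$-continuous function on $X^*$ and write $x(f):=\langle f,x\rangle$. Inequalities and lattice operations are pointwise.\\

\noindent{\bf Definition 2.1.} Let $\{A_i:i\in I\}$ be convex sets with intersection $A\neq\emptyset$. They have the {\it normal property} if $\bigcap_i(A_i+\eta B_X)\subset A+B_X$ for some $\eta>0$. They are {\it linearly regular with constant $\gamma$} if $d(x,A)\leq\gamma\sup_i d(x,A_i)$ for all $x\in X$.\\

Let $F\subset X^*$ be nonempty and bounded. After scaling we assume that $F\subset B_{X^*}$, and we denote its weak$^*$-closure by $K$. A function $b:F\to(-\infty,+\infty]$ defines a {\it system on $F$}, with solution set and residual
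$$
S(b):=\{x\in X:x\leq b\ {\rm on}\ F\},\qquad r_b(x):=\sup_{f\in F}\,(x(f)-b(f))^+.
$$
The system is {\it consistent} if $S(b)\neq\emptyset$.\\

\noindent{\bf Definition 2.2.} (i) A consistent system has the {\it normal property} if there is $\eta>0$ such that $r_b(x)\leq\eta$ implies $x\in S(b)+B_X$.

(ii) The {\it Hoffman constant} $H(F)\in[0,\infty]$ is the infimum of all $\gamma>0$ such that $d(x,S(b))\leq\gamma\,r_b(x)$ for every consistent system on $F$ and every $x\in X$.\\

If the nonzero members of $F$ have norm one, then $r_b(x)$ is the supremum of the distances from $x$ to the half-spaces of the system. In that case (i) agrees with Definition 2.1, and $H(F)$ is the best common constant of linear regularity.

Two-sided systems $\alpha(f)\leq x(f)\leq\beta(f)$ correspond to {\it symmetric} sets, $F=-F$. We call $F$ {\it total} if $N:=\bigcap_{f\in F}\ker f=\{0\}$. Totality can always be arranged by passing to $X/N$, which changes neither residuals nor distances to solution sets.

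The first lemma reduces Hoffman's bound to the existence of truncations.

\begin{lem}
For $0\leq\gamma<\infty$ the following statements are equivalent:

$\rm(i)$ $H(F)\leq\gamma$;

$\rm(ii)$ for all $x\in X$ and $\eps>0$ there is $z\in X$ with $\|z\|\leq\gamma+\eps$ and $z\geq\min\{x,1\}$ on $K$;

$\rm(iii)$ for all $x\in X$ and $\eps>0$ there is $z\in X$ with $\|z\|\leq\gamma+\eps$ and $z\geq\min\{x,1\}-\eps$ on $K$.

\noindent In particular, $H(F)=H(K)$.
\end{lem}
\begin{proof}
Assume (i) and put $b:=(x-1)^+$. Then $0\in S(b)$ and $r_b(x)\leq1$, so some $y\in S(b)$ has $\|x-y\|\leq\gamma+\eps$. The vector $z:=x-y$ satisfies $z\geq\min\{x,1\}$ on $F$, and on $K$ by continuity. This gives (ii), which clearly implies (iii).

Assume (iii). Let $0<\eps<1$, $a\in S(b)$ and $r_b(x)\leq\rho$ with $0<\rho<\infty$. Take $z$ corresponding to $(x-a)/\rho$. Then
$$
x-\rho z\leq\max\{a,x-\rho\}+\eps\rho\leq b+\eps\rho\quad{\rm on}\ F.
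$$
Thus a step of length at most $(\gamma+\eps)\rho$ reduces the bound on the residual from $\rho$ to $\eps\rho$. Repeating this step, we converge to a point of $S(b)$ within $(\gamma+\eps)\rho/(1-\eps)$ of $x$. Hence (i) holds.
\end{proof}

When $F$ is symmetric, evaluation at $-f$ shows that the vector in (ii) satisfies
\begin{equation}\label{trunc}
\min\{x,1\}\leq z\leq\max\{x,-1\}\quad{\rm on}\ K.
\end{equation}

We write $\|\cdot\|_\infty$ for the norm of $C(K)$ and $\delta_f$ for the point mass at $f$. All measures are finite Radon measures. Let $\mathcal P$ be the set of probability measures $\mu$ on $K$ with $\int x\,d\mu=0$ for all $x\in X$. It is convex and weak$^*$-compact, and may be empty.

\begin{lem}
If $b\in C(K)$ and $\int b\,d\mu\geq0$ for all $\mu\in\mathcal P$, then $S(b+\eps)\neq\emptyset$ for every $\eps>0$.
\end{lem}
\begin{proof}
Otherwise the image of $X$ in $C(K)$ misses the open convex set $\{g:g<b+\eps\}$. By separation, some nonzero measure $\mu$ annihilates $X$ and is nonpositive on this set. Such a measure is positive, so we may assume $\mu\in\mathcal P$. Then $\int b\,d\mu\leq-\eps$, a contradiction.
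\end{proof}

\begin{lem}
If a system has the normal property with constant $\eta$, then $d(x,S(b))\leq\max\{1,r_b(x)/\eta\}$ for all $x\in X$.
\end{lem}
\begin{proof}
We may assume $\eta<r_b(x)<\infty$. Put $\theta:=\eta/r_b(x)$. For $a\in S(b)$ the point $a+\theta(x-a)$ has residual at most $\eta$, so $d(x,S(b))\leq(1-\theta)\|x-a\|+1$. Taking the infimum over $a$ gives $d(x,S(b))\leq1/\theta$.
\end{proof}

\section{Normal property and circuits}

In this section we show that the normal property makes every dependence among the constraints a consequence of finite ones. We then deduce a uniform boundedness principle.\\

\noindent{\bf Definition 3.1.} A {\it circuit} of $K$ is a finitely supported $c\in\mathcal P$ whose support contains no smaller support of a member of $\mathcal P$. We denote by $\kappa(K)$ the least $\kappa\in[1,\infty]$ such that $c(\{f\})\geq1/\kappa$ for every circuit $c$ and every $f\in\supp c$. We also put
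$$
Q:=\Big\{b\in C(K):\int b\,dc\geq0\ \mbox{for every circuit}\ c\Big\},\qquad L(K):=Q\cap(-Q).
$$

Thus a circuit is a minimal relation $\sum\lambda_jf_j=0$ with $\lambda_j>0$ and $\sum\lambda_j=1$. It has at most $\kappa(K)$ terms. We use three standard facts from finite-dimensional linear programming.
\begin{itemize}
\item Up to a scalar, a circuit is the only linear relation among the points of its support.
\item The members of $\mathcal P$ carried by a given finite set form a polytope whose vertices are circuits.
\item By Farkas' lemma, $b\in C(K)$ lies in $Q$ if and only if every finite subsystem of $x\leq b$ is consistent.
\end{itemize}
If $K$ is symmetric, each $(\delta_f+\delta_{-f})/2$ is a circuit. The members of $L(K)$ are then odd, and $L(K)$ consists of all $g\in C(K)$ such that $\sum a_jg(f_j)=0$ for every finite linear relation $\sum a_jf_j=0$ in $K$.

We consider the following hypothesis, in which no uniformity is required.\\

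\noindent{\bf (N)} {\it Every consistent system on $K$ with a lower semicontinuous right-hand side has the normal property.}\\

For unit normals these are lower semicontinuous systems of sets on a compact index space, as in \cite{LNP,WH}, except that we do not need metrizability.

\begin{them}
If {\rm(N)} holds, then $\mathcal P$ is the weak$^*$-closed convex hull of the circuits. Consequently $S(b+\eps)\neq\emptyset$ for all $b\in Q$ and $\eps>0$.
\end{them}
\begin{proof}
By the Krein--Milman theorem and Lemma 2.2, it suffices to show that every extreme point $\mu$ of $\mathcal P$ has finite support.

Let $h\in L_\infty(\mu)$ annihilate $X$, and put $h_0:=h-\int h\,d\mu$. Then $(1\pm th_0)\mu\in\mathcal P$ for small $t>0$, so $h_0=0$. Hence $X$ is dense in $\{g\in L_1(\mu):\int g\,d\mu=0\}$.

Suppose that $\supp\mu$ is infinite. Then there are Borel sets $E_n$ with $0<\mu(E_n)\leq1/4$ and $\mu(E_n)\to0$. The functions $g_n:=4(1-\mathbf 1_{E_n}/\mu(E_n))$ have mean zero and satisfy $g_n\leq4$ and $\int_{E_n}g_n\,d\mu\leq-3$. Choose $x_n\in X$ with $\|x_n-g_n\|_{L_1(\mu)}\leq2^{-n}$, and define
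$$
b:=\sup_{n\geq1}\,(x_n-4)^+.
$$
This function is lower semicontinuous, $0\in S(b)$, $\int b\,d\mu\leq1$, and $r_b(x_n)\leq4$ for all $n$.

If $y\in S(b)$, then $\int y^-d\mu=\int y^+d\mu\leq1$. Therefore
$$
\mu(E_n)\|y-x_n\|\geq\int_{E_n}(y-x_n)\,d\mu\geq-1+3-2^{-n}\geq1.
$$
So $d(x_n,S(b))\to\infty$, which contradicts (N) and Lemma 2.3.
\end{proof}

For $x\in X$ and $\gamma\geq0$ we shall use the function
$$
h_\gamma(x):=\max\{\min\{x,1\},-\gamma\}\in C(K).
$$

\begin{them}
Let $K$ be symmetric and total, and suppose that {\rm(N)} holds. Then $\|\cdot\|_\infty$ is an equivalent norm on $X$, and $X=L(K)$. Moreover, there is a finite set $J\subset K$ such that the restrictions of the members of $K$ to $X_0:=\bigcap_{f\in J}\ker f$ have a finite Hoffman constant.
\end{them}
\begin{proof}
For $b=0$ we have $S(b)=\{0\}$ and $r_b=\|\cdot\|_\infty$. So (N) gives $C$ with $\|x\|\leq C\|x\|_\infty$, and $X$ is closed in $C(K)$. If $g\in L(K)$, Theorem 3.1 gives $x\in X$ with $x\leq g+\eps$. Both $x$ and $g$ are odd, so $\|x-g\|_\infty\leq\eps$. Hence $X=L(K)$.

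We claim that there are a finite symmetric $J\subset K$ and $\gamma\geq1$ such that
\begin{equation}\label{claim}
-h_\gamma(x)\in Q\quad\mbox{whenever}\ x\in X\ {\rm and}\ |x|\leq1\ {\rm on}\ J.
\end{equation}
If not, we can choose inductively $x_n\in X$ and circuits $c_n$ with
$$
|x_n|\leq1\ {\rm on}\ \bigcup_{m<n}\supp c_m\qquad{\rm and}\qquad\beta_n:=\int h_n(x_n)\,dc_n>0.
$$
Define successively $M_n:=\max_{m<n}\|b_m\|_\infty$ (with $M_1:=0$), a number $t_n\geq1$ with $t_n\beta_n>M_n$, and $b_n:=t_n(x_n-1)^+$. Let $b:=\sup_nb_n$. Then $b$ is lower semicontinuous, $0\in S(b)$ and $r_b(t_nx_n)\leq t_n$. For $m>n$ the function $b_m$ vanishes on $\supp c_n$. Hence $b\leq b_n+M_n$ on $\supp c_n$.

By (N) and Lemma 2.3, there are a constant $R$ and points $y_n\in S(b)$ with $\|t_nx_n-y_n\|\leq Rt_n$ for all $n$. Put $z_n:=x_n-y_n/t_n$. On $\supp c_n$ we have both $z_n\geq-R$ and $z_n\geq\min\{x_n,1\}-M_n/t_n$. For $n\geq R$ this gives
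$$
0=\int z_n\,dc_n\geq\beta_n-M_n/t_n>0,
$$
a contradiction. Thus \eqref{claim} holds.

Now let $x\in X_0$ and $\eps>0$. By \eqref{claim} and Theorem 3.1, there is $z\in X$ with $z\geq h_\gamma(x)-\eps$. By symmetry, $\|z\|_\infty\leq\gamma+\eps$ and $|z|\leq\eps$ on $J$. Since $J$ is finite, $d(z,X_0)\leq C'\eps$ with $C'$ depending only on $J$. Replacing $z$ by a nearby point of $X_0$, we obtain Lemma 2.1(iii) in the space $X_0$ with the constant $C\gamma$.
\end{proof}

\noindent{\bf Remark 3.1.} One cannot take $J=\emptyset$, even if every consistent system is linearly regular. On the space of convergent sequences $v=(v_n)$, with $s:=\lim v_n$, let $K$ consist of the unit functionals
$$
\pm s,\qquad\pm v_n,\qquad\pm\frac{nv_n+s}{n+1}\qquad(n\geq1).
$$
This set is weak$^*$-compact and $\kappa(K)=\infty$. So $H(K)=\infty$ by Theorem 4.1 below.

After a translation, and up to a factor $2$ in the residual, a consistent system reads $s\in I_\infty$, $v_n\in I_n$, $v_n+s/n\in I_n'$, where the intervals are closed and contain $0$. Put
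$$
\Sigma_\infty:=\{t\in I_\infty:d(t,I_n)+d(t,I_n')\to0\},\qquad\Sigma_n:=n(I_n'-I_n),
$$
and let $\Sigma$ be the intersection of all these intervals. If $\Sigma_\infty$ contains a positive number, then $\sup\Sigma_n\to\infty$, and similarly on the negative side. Hence each finite endpoint of $\Sigma$ is an endpoint of $\Sigma_\infty$ or of a single $\Sigma_n$.

If $v$ has residual $\rho$, then $d(s,\Sigma_\infty)\leq\rho$ and $d(s,\Sigma_n)\leq2n\rho$. So some $t\in\Sigma$ satisfies $|t-s|\leq C\rho$, where $C$ depends only on the system. Move each $v_n+t-s$ to the nearest point of the nonempty interval $I_n\cap(I_n'-t/n)$. The displacements are uniformly $O(\rho)$ and tend to $0$. This produces a solution within $O(\rho)$ of $v$.

\section{Uniform linear regularity}

We now characterize the sets $F$ with $H(F)<\infty$. Bounded circuits are used through the following inequality.

\begin{lem}
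If $\kappa:=\kappa(K)<\infty$, then $-h_{\kappa-1}(x)\in Q$ for every $x\in X$.
\end{lem}
\begin{proof}
Let $c$ be a circuit and $h:=h_{\kappa-1}(x)$. If $x\geq1-\kappa$ on $\supp c$, then $\int h\,dc\leq\int x\,dc=0$. Otherwise $h=1-\kappa$ at an atom of weight $\lambda\geq1/\kappa$. Since $h\leq1$, we get $\int h\,dc\leq1-\lambda\kappa\leq0$.
\end{proof}

The next theorem assumes neither symmetry nor totality.

\begin{them}
One has $H(F)<\infty$ if and only if both of the following hold:

$\rm(a)$ $\kappa(K)<\infty$;

$\rm(b)$ a system on $K$ with $b\in C(K)$ is consistent whenever all its finite subsystems are consistent.

\noindent In this case $\kappa(K)\leq H(F)+1$, and in {\rm(b)} it suffices to test the subsystems with at most $H(F)+1$ inequalities.
\end{them}
\begin{proof}
{\bf The necessity part.} Let $H:=H(F)=H(K)<\infty$, and let $c$ be a circuit with an atom $f$ of weight $\lambda$. Since $c$ is the only relation on its support, there is $x\in X$ with $x(f)=1-1/\lambda$ and $x=1$ at the other atoms. Take $z$ as in Lemma 2.1(ii). Then $z\geq x$ on $\supp c$ and $\int(z-x)\,dc=0$, so $z(f)=x(f)$. Hence $1/\lambda-1\leq H+\eps$. This proves $\kappa(K)\leq H+1$.

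Since $H(K)<\infty$, condition (N) holds. Let $b\in Q$. By Theorem 3.1, the sets $S(b+2^{-k})$ are nonempty. The error bound lets us choose successively $x_k\in S(b+2^{-k})$ with $\|x_{k+1}-x_k\|\leq(H+1)2^{-k}$. The limit lies in $S(b)$, which proves (b). The last assertion follows because a circuit has at most $H+1$ atoms.

{\bf The sufficiency part.} The set $\{(x,g)\in X\times L(K):x\geq g\}$ is a closed convex cone. By (b), it projects onto the Banach space $L(K)$. A surjective closed convex process between Banach spaces is open at the origin \cite{Ro}. So there is $C$ such that each $g\in L(K)$ is dominated by some $z\in X$ with $\|z\|\leq C\|g\|_\infty$.

Let $x\in X$ and $\kappa:=\kappa(K)$. By Lemma 4.1 and (b), there is $w\in X$ with $w\geq h_{\kappa-1}(x)$. Since $w\geq-\kappa$ and $\int w\,dc=0$, we have $w\leq\kappa^2$ on the support of every circuit $c$. Thus $g:=\min\{w,\kappa^2\}$ agrees with $w$ on all these supports, and so $g\in L(K)$. Also $g\geq\min\{x,1\}$ and $\|g\|_\infty\leq\kappa^2$. Choosing $z\geq g$ as above and applying Lemma 2.1, we obtain $H(F)\leq C\kappa^2$.
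\end{proof}

For symmetric sets, (b) can be replaced by a condition on equations alone. The difficulty is that a superposition of circuits may contain cancellations between $f$ and $-f$. The next lemma removes them. We write $\check g$ and $\check\mu$ for the reflections of a function and a measure under $f\mapsto-f$.

\begin{lem}
Let $K\neq\{0\}$ be symmetric with $\kappa:=\kappa(K)<\infty$. Then every positive measure that annihilates $L(K)$ lies in the weak$^*$-closed convex cone $\mathcal D$ generated by the circuits.
\end{lem}
\begin{proof}
By the bipolar theorem, $\mathcal D=\{\mu:\int b\,d\mu\geq0\ \ \forall b\in Q\}$. In particular, $\mathcal D$ contains every positive measure $\sigma$ with $\sigma=\check\sigma$. We first prove that
\begin{equation}\label{cancel}
\mu\in\mathcal D,\quad0\leq\sigma\leq\mu,\quad\sigma=\check\sigma\quad\Longrightarrow\quad\mu-\sigma\in\mathcal D.
\end{equation}
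Let $\mathcal Z$ be the set of members of $\mathcal P$ supported by at most $\kappa$ points. It is weak$^*$-compact and contains all circuits. Fix $b\in Q$ and define
$$
p(f):=\min\Big\{\int b\,dc:\ c\in\mathcal Z,\ c\geq\delta_f/\kappa\Big\}\qquad(f\in K).
$$
The measure $(\delta_f+\delta_{-f})/2$ is admissible because $\kappa\geq2$, and the admissible pairs $(c,f)$ form a compact set. So $p$ is well defined, bounded, nonnegative and lower semicontinuous.

Let $c$ and $c'$ be minimizers for $f$ and $-f$. The measure $c+c'-(\delta_f+\delta_{-f})/\kappa$ is positive, finitely supported and annihilates $X$. Integrating $b$ against it gives
\begin{equation}\label{pone}
b(f)+b(-f)\leq\kappa\,(p(f)+p(-f)).
\end{equation}
On the support of a circuit $c$ we have $p\leq\int b\,dc$, so $\int p\,dc\leq\int b\,dc$. The map $\mu\mapsto\int p\,d\mu$ is weak$^*$-lower semicontinuous on positive measures. Hence
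\begin{equation}\label{ptwo}
\int p\,d\mu\leq\int b\,d\mu\qquad\forall\mu\in\mathcal D.
\end{equation}
For $\mu$ and $\sigma$ as in \eqref{cancel}, the inequalities \eqref{pone} and \eqref{ptwo} yield
$$
\int b\,d\sigma\leq\kappa\int p\,d\sigma\leq\kappa\int p\,d\mu\leq\kappa\int b\,d\mu.
$$
As $b\in Q$ was arbitrary, $\mu-\sigma/\kappa\in\mathcal D$. Apply this to the pair $\mu-\sigma/\kappa$ and $(1-1/\kappa)\sigma$, and continue. We get $\mu-\sigma+(1-1/\kappa)^n\sigma\in\mathcal D$ for all $n$, and \eqref{cancel} follows.

Since $\mathcal D$ is invariant under reflection, $V:=\{\mu-\check\mu:\mu\in\mathcal D\}$ is a linear space. For $v=\mu-\check\mu$ with $\mu\in\mathcal D$, \eqref{cancel} shows that $v^+=\mu-\mu\wedge\check\mu\in\mathcal D$. Moreover, $v^-$ is the reflection of $v^+$. Therefore the unit ball of $V$ equals
$$
\{\mu-\check\mu:\mu\in\mathcal D,\ \|\mu\|\leq1/2\},
$$
which is weak$^*$-compact. By the Krein--\v Smulian theorem, $V$ is weak$^*$-closed.

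A function $g\in C(K)$ annihilates $V$ exactly when $g-\check g\in L(K)$. So if $\mu\geq0$ annihilates $L(K)$, then $\mu-\check\mu$ annihilates all such $g$ and belongs to $V$. Thus $\mu=(\mu-\check\mu)^++\mu\wedge\check\mu\in\mathcal D$.
\end{proof}

\begin{them}
Let $F$ be symmetric and total. Then $H(F)<\infty$ if and only if $\kappa(K)<\infty$ and $X=L(K)$. In this case $\|\cdot\|_\infty$ is an equivalent norm on $X$, and for this norm
$$
H(F)=\kappa(K)-1.
$$
\end{them}
\begin{proof}
{\bf The necessity part.} Since $H(K)<\infty$ implies (N), this follows from Theorems 4.1 and 3.2.

{\bf The sufficiency part.} As $L(K)$ is closed in $C(K)$, the two norms are equivalent by the open mapping theorem. We give $X$ the norm $\|\cdot\|_\infty$ and put $\kappa:=\kappa(K)$. Since $X=L(K)$, Lemma 4.2 gives $\mathcal P\subset\mathcal D$. By Lemmas 4.1 and 2.2, for all $x\in X$ and $\eps>0$ there is $z\in X$ with $z\geq h_{\kappa-1}(x)-\eps$. By symmetry, $\|z\|_\infty\leq\kappa-1+\eps$. Lemma 2.1 now gives $H(F)\leq\kappa-1$, and Theorem 4.1 gives the reverse inequality.
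\end{proof}

\noindent{\bf Remark 4.1.} Let $T$ be a compact Hausdorff space, let $X\subset C(T)$ be a closed subspace, and let $K$ consist of the point evaluations and their negatives. Then $X=L(K)$ says that $X$ is defined by linear relations, each involving finitely many points. Theorem 4.2 therefore describes all subspaces of $C(T)$ in which the constraints $\alpha\leq x\leq\beta$ obey Hoffman's theorem.

(a) If $\kappa(K)=2$, then $L(K)$ is the space of all odd continuous functions on $K$. This case includes $C(T)$ and $c_0$, with constant $1$.

(b) On $\mathbb R\times C[0,1]$ consider the two-stage constraints given by $\pm u$, $\pm v(t)$ and $\pm(u+v(t))$. Here $X=L(K)$, and the circuits have two, three or four equal weights. So the constant for $\|\cdot\|_\infty$ is $3$. For finite rational matrices, bounded circuits correspond to nested block structures of bounded depth \cite{BK}.

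(c) Let $X=\{x\in C[0,1]:\int_0^1x=0\}$. Values at finitely many points can be interpolated without increasing the norm. Hence $\kappa(K)=2$, and every finite subset of $K$ has Hoffman constant at most $1$. But $L(K)\cong C[0,1]$ is larger than $X$, so $H(K)=\infty$, and even (N) fails.

\section{Injectivity, convex bodies and Chebyshev centers}

A Banach space $Y$ is {\it $\gamma$-injective} if every operator into $Y$ extends to any larger Banach space with its norm multiplied by at most $\gamma$. The space $C(K)^{**}$ is $1$-injective. A space $X$ is an {\it $\mathcal L_\infty$-space} if, for some $\lambda$, each of its finite-dimensional subspaces lies in a subspace that is $\lambda$-isomorphic to some $\ell_\infty^n$. This holds if and only if $X^{**}$ is $\gamma$-injective for some $\gamma$ \cite{LR}. Reflexive $\mathcal L_\infty$-spaces are finite-dimensional.

The link with linear regularity is that a truncation never worsens a least-squares fit to data bounded by $1$.

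\begin{lem}
Let $\mathcal M$ be a set of positive measures on $K$, closed under addition, such that each $\varphi\in X^*$ has the form $\varphi(x)=\int x\,d\nu$ with $\nu\in\mathcal M$. Suppose that for all $\nu\in\mathcal M$, $x\in X$ and $\eps>0$ there are $z\in X$ and a Borel function $e\geq0$ with $\|z\|\leq\gamma+\eps$, $\|e\|_{L_2(\nu)}\leq\eps$ and
\begin{equation}\label{approx}
\min\{x,1\}-e\leq z\leq\max\{x,-1\}+e\quad{\it on}\ K.
\end{equation}
Then $X^{**}$ is $\gamma$-injective.
\end{lem}
\begin{proof}
Fix $\nu\in\mathcal M$, and let $P$ be the orthogonal projection of $L_2(\nu)$ onto the closure of $X$. Let $g$ be measurable with $|g|\leq1$, and choose $x_n\in X$ with $x_n\to Pg$ in $L_2(\nu)$. Take $z_n$ and $e_n$ for $x_n$ and $\eps=1/n$. By \eqref{approx}, $|g-z_n|\leq|g-x_n|+e_n$ pointwise. Since
$$
\|g-z_n\|_2^2=\|g-Pg\|_2^2+\|Pg-z_n\|_2^2,
$$
it follows that $z_n\to Pg$ in $L_2(\nu)$. If $h\in L_2(\nu)$ and $\varphi(x):=\int xh\,d\nu$, then
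$$
\int g\,Ph\,d\nu=\int h\,Pg\,d\nu=\lim_n\varphi(z_n)\leq\gamma\|\varphi\|.
$$
Hence the measure $(Ph)\nu$ has norm at most $\gamma\|\varphi\|$. It represents $\varphi$, is determined by $\varphi$, and depends linearly on it.

For a finite set $\Phi\subset X^*$, let $\nu\in\mathcal M$ be a sum of measures representing its members. Each $\varphi\in{\rm span}\,\Phi$ is then represented by a bounded density $h$, and we put $\Lambda_\Phi\varphi:=(Ph)\nu$. Take weak$^*$-limits along an ultrafilter on the finite sets $\Phi$ that refines their order by inclusion. This gives a linear map $\Lambda:X^*\to C(K)^*$ with $\|\Lambda\|\leq\gamma$ and $E^*\Lambda={\rm id}$, where $E:X\to C(K)$ is the evaluation map.

Thus $\Lambda^*E^{**}$ is the identity of $X^{**}$, and $\|E\|\leq1$. Given an operator $U$ into $X^{**}$, extend $E^{**}U$ with the same norm and compose with $\Lambda^*$. This is the required extension of $U$.
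\end{proof}

\begin{them}
Let $F$ be symmetric and total.

$\rm(i)$ If $H(F)<\infty$, then $X^{**}$ is $H(F)$-injective.

$\rm(ii)$ If {\rm(N)} holds, then $X$ is an $\mathcal L_\infty$-space.
\end{them}
\begin{proof}
(i) By Theorem 4.2, the Hahn--Banach theorem and symmetry, each $\varphi\in X^*$ is represented by a positive measure on $K$. By Lemma 2.1 and \eqref{trunc}, Lemma 5.1 applies to the set of all positive measures, with $e=0$.

(ii) By Theorem 3.2 and (i), $X_0^{**}$ is injective. Since $X^{**}$ is isomorphic to $X_0^{**}\oplus\mathbb R^k$ for some $k$, it is injective too.
\end{proof}

\begin{coro}
Let $X$ be reflexive and let $F$ be a symmetric set of unit functionals. Then $H(F)<\infty$ if and only if $F$ is finite.
\end{coro}
\begin{proof}
Sufficiency is Hoffman's theorem. If $H(F)<\infty$, Theorem 5.1 applied to $X/N$ shows that ${\rm span}\,F$ is finite-dimensional. For distinct $f,g\in F$ choose $x$ with $x(f)=1$ and $x(g)=-1$. The vector $z$ in \eqref{trunc} takes the same two values, so $2\leq H(F)\|f-g\|$. Hence $F$ is finite.
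\end{proof}

\noindent{\bf Remark 5.1.} Symmetry is needed in Theorem 5.1. In any Banach space, if $\|u\|=1$ and $F=\{f\in B_{X^*}:u(f)\geq1/2\}$, then $z=2u$ in Lemma 2.1 gives $H(F)\leq2$. We do not claim that every $\mathcal L_\infty$-space carries a symmetric total set with a finite Hoffman constant.\\

We turn to convex bodies, for which we need two facts from Choquet theory \cite[Chapter I, \S4]{Al}. Let $W\subset X^*$ be convex and weak$^*$-compact. For $g\in C(W)$ put
$$
\hat g(f):=\inf\{r+a(f):r\in\mathbb R,\ a\in X,\ r+a\geq g\ {\rm on}\ W\}.
$$

(C1) $\hat g(f)=g(f)$ at every extreme point $f$ of $W$.

(C2) Each point of $W$ is the barycenter of a probability measure $\nu$ on $W$ such that, for every $g\in C(W)$, $\hat g=g$ holds $\nu$-almost everywhere.

\noindent The following proposition makes Theorem 4.1 applicable to any collection of convex bodies. Here $C^\circ:=\{f\in X^*:x(f)\leq1\ \ \forall x\in C\}$.

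\begin{pro}
Let $\mathcal C$ be a nonempty collection of closed convex proper subsets of $X$, each having $0$ as an interior point, and let
$$
F:=\{f/\|f\|:\ 0\neq f\in\ext C^\circ,\ C\in\mathcal C\}.
$$
Then $H(F)\leq\gamma$ if and only if every collection of sets $a+rC$ $(a\in X$, $r>0$, $C\in\mathcal C)$ with a common point is linearly regular with constant $\gamma$.
\end{pro}
\begin{proof}
{\bf The necessity part.} By the bipolar and Krein--Milman theorems, $a+rC$ is an intersection of half-spaces with normals in $F$. None of them is farther from a given point than $a+rC$ is. Apply the error bound to all these half-spaces.

{\bf The sufficiency part.} Given $x\in X$ and $\eps>0$, choose $y$ with $\|x-y\|\leq\gamma+\eps$ lying in every set $a+rC$ that contains $0$ and meets $B[x,1]$.

Let $0\neq f\in\ext C^\circ$, $u\in B[x,1]$ and $\tau>0$. By (C1), there are $r$ and $a$ with $r+a>u^+$ on $C^\circ$ and $r+a(f)\leq u(f)^++\tau$. The first inequality gives $r>0$ and $0,u\in a+rC$. So $y\in a+rC$, and $y(f)\leq r+a(f)\leq u(f)^++\tau$. Taking the infimum over $u$ and $\tau$, we get $y(f)\leq(x(f)-\|f\|)^+$. Hence $z:=x-y$ satisfies Lemma 2.1(ii).
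\end{proof}

For a nonempty bounded set $M\subset X$, let $\rad M:=\inf_x\sup_{a\in M}\|x-a\|$. The points where this infimum is attained are the {\it Chebyshev centers} of $M$, and $Z(M)$ denotes the set of them. We write $d_H$ for the Hausdorff distance.\\

\noindent{\bf Definition 5.1.} (i) $X$ has {\it $\lambda$-Lipschitz centers} if $Z(M)\neq\emptyset$ and $d_H(Z(M),Z(M'))\leq\lambda\,d_H(M,M')$ for all nonempty bounded $M,M'\subset X$.

(ii) $X$ has {\it property $(B_\gamma)$} if every collection of closed balls with bounded radii and a common point is linearly regular with constant $\gamma$.\\

Since the radii are bounded, Proposition 5.1 does not apply directly. This is why Lemma 5.1 allows the error term $e$.

\begin{them}
$\rm(i)$ If $X$ has $\lambda$-Lipschitz centers, then it has property $(B_\lambda)$.

$\rm(ii)$ If $X$ has property $(B_\gamma)$, then it has $2\gamma$-Lipschitz centers.

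$\rm(iii)$ If $X$ has property $(B_\gamma)$, then $X^{**}$ is $\gamma$-injective.

\noindent In particular, a Banach space with Lipschitz centers is an $\mathcal L_\infty$-space.
\end{them}
\begin{proof}
For $x\in X$ and $r\geq0$ define
$$
M_r(x):=\{a\in X:\|a\|\leq r,\ \|a-x\|\leq r+1\},\qquad Y_r(x):=\bigcap_{a\in M_r(x)}B[a,r].
$$
Thus $a\in M_r(x)$ means that $B[a,r]$ contains $0$ and is within distance $1$ of $x$. If $s\leq r$ and $a\in M_s(x)$, then $B[a,r-s]\subset M_r(x)$. Hence
\begin{equation}\label{mono}
Y_r(x)\subset B[a,s]\quad\mbox{whenever}\ s\leq r\ {\rm and}\ a\in M_s(x).
\end{equation}

(i) Let $\{B_i\}$ be balls with bounded radii and $0\in A:=\bigcap_iB_i$. By translation and scaling, it suffices to prove $d(x,A)\leq\lambda$ when $\rho:=\sup_id(x,B_i)\in(0,1)$.

Put $m:=\inf\{|x(f)|:f\in\ext B_{X^*}\}$. Suppose that $m>\rho$, and let $w:=(1-\rho/m)x$. For every extreme $f$ we have $w(f)\leq(x(f)-\rho)^+\leq\sup_{B_i}f$, so $w\in A$. Moving the origin to $w$ replaces $x$ by $(\rho/m)x$. We may therefore assume that $m\leq\rho<1$.

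We claim that some $a\neq0$ satisfies $\|a\pm x\|\leq\|a\|+1$. This is clear if $\|x\|\leq1$. Otherwise choose an extreme $f$ with $|x(f)|<1$. By (C1), there are $s$ and $a$ with $s+a\geq|x|$ on $B_{X^*}$ and $s+a(f)<1$. Then $\|a\pm x\|\leq s<\|a\|+1$, and $a\neq0$ because $\|x\|>1$.

Take $r\geq\|a\|$ larger than all the radii, and put $p:=ra/\|a\|$. Then $\|p\pm x\|\leq r+1$. So $M:=M_r(x)$ contains $\pm p$ and lies in $B[0,r]$. Consequently $\rad M=r$, and $Z(M)=Y_r(x)\subset A$ by \eqref{mono}.

Let $M'$ consist of the points $x\pm p$ and the image of $M$ under the radial retraction onto $B[x,r]$. Then $\rad M'=r$ and $x\in Z(M')$. The retraction moves each point of $M$ by at most $1$. Also, $x\pm p$ is within distance $1$ of $\frac r{r+1}(x\pm p)$, which belongs to $M$. Hence $d_H(M,M')\leq1$, and $d(x,A)\leq d(x,Z(M))\leq\lambda$.

(ii) This is the usual argument for quasi-uniformly convex spaces (cf. \cite{AMS}). The sets $\bigcap_{a\in M}B[a,\rad M+2^{-k}]$ are nonempty. By $(B_\gamma)$ we can pick one point from each so as to form a Cauchy sequence, and its limit lies in $Z(M)$. If $x\in Z(M')$ and $a\in M$, then $\|x-a\|\leq\rad M+2d_H(M,M')$. Applying $(B_\gamma)$ to the balls $B[a,\rad M]$ gives $d(x,Z(M))\leq2\gamma\,d_H(M,M')$.

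(iii) We apply Lemma 5.1 with $K=B_{X^*}$. Let $\mathcal M$ consist of the positive measures $\nu$ such that, for each $g\in C(K)$, $\hat g=g$ holds $\nu$-almost everywhere. It is closed under addition, and it represents all of $X^*$ by (C2).

Fix $\nu\in\mathcal M$, $x\in X$ and $\eps>0$, and put $b:=(x-1)^+$. The inequality $r+a\geq b$ holds on $K$ if and only if $r\geq0$ and $a\in M_r(x)$. So the bounded upper semicontinuous functions
$$
b_n:=\inf\{r+a:0\leq r\leq n,\ a\in M_r(x)\}\qquad(n\geq\|x\|)
$$
decrease to $\hat b$. By $(B_\gamma)$ there is $y_n\in Y_n(x)$ with $\|x-y_n\|\leq\gamma+\eps$, and \eqref{mono} gives $y_n\leq b_n$. Thus $z_n:=x-y_n\geq\min\{x,1\}-(b_n-b)$. Evaluating also at $-f$, we obtain \eqref{approx} for $z_n$ with
$$
e_n(f):=(b_n-b)(f)+(b_n-b)(-f).
$$
The envelope commutes with reflection, so $e_n$ decreases to $0$ almost everywhere. By dominated convergence, $\|e_n\|_{L_2(\nu)}\leq\eps$ for large $n$. Lemma 5.1 now gives (iii).
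\end{proof}

In the opposite direction, every space in Theorem 4.2 has $2(\kappa(K)-1)$-Lipschitz centers for the norm $\|\cdot\|_\infty$, because its balls are solution sets of systems on $K$. Among reflexive spaces the answer is complete.

\begin{coro}
A reflexive Banach space has Lipschitz centers if and only if it is finite-dimensional and polyhedral.
\end{coro}
\begin{proof}
Suppose that $X$ has $\lambda$-Lipschitz centers. By Theorem 5.2, it is finite-dimensional and has property $(B_\lambda)$. For $r\geq\|x\|$ the sets $Y_r(x)\cap B[x,\lambda]$ are nonempty, compact and decreasing in $r$. A common point of them lies in every ball that contains $0$ and is within distance $1$ of $x$. By translation and scaling, all collections of balls with a common point are linearly regular with constant $\lambda$. By Proposition 5.1 and Corollary 5.1, $\ext B_{X^*}$ is finite.

The converse is known \cite{Ts}. It also follows from Hoffman's theorem, Proposition 5.1 and Theorem 5.2(ii).
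\end{proof}

\end{document}
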